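\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\ux}{\underline{x}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Region graph belief propagation and parent-to-child message passing:
A short proof of their equivalence on non-redundant region graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Region graphs provide a way of treating the short loops of a graphical model.
Zhou and Wang expanded the partition function as a loop series around a fixed
point of the region graph belief-propagation equation. For non-redundant region
graphs they showed, by a long calculation, that this equation and the leading
free energy coincide with those of parent-to-child generalized belief
propagation. We give a self-contained proof of these results in their original
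setting of finitely many states and positive Boltzmann factors. The loop series
follows from the usual argument. The equivalence is reduced to one explicit
substitution, which works because each counting number of a non-redundant region
graph is one minus the number of parents. The substitution is a bijection between
the positive fixed points of the two schemes, and it preserves the marginals and
the free energy. Under a finiteness assumption we also obtain the
survey-propagation loop series without Dirac functionals.
\end{abstract}

\section{Introduction}

The Bethe-Peierls approximation and its algorithmic form, belief propagation, are
basic tools in the study of spin glasses and inference problems \cite{MM}. They
are exact on trees, but lose accuracy on lattices with many short loops.
Kikuchi's cluster variation method \cite{Kikuchi} deals with such loops by
grouping the variables into overlapping clusters. Yedidia, Freeman and Weiss
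\cite{YFW} extended this method to region graphs, and described the stationary
points of the resulting free energy by messages sent from parent regions to their
children. A different line of work, begun by Chertkov and Chernyak \cite{CC},
expresses the error of the Bethe-Peierls approximation as a finite sum over looped
subgraphs \cite{SWW,FV,XZ}. Both ideas are now also used to contract tensor
networks \cite{TSK,MSTA}.

The two lines were joined by Zhou, Wang, Xiao and Bi \cite{ZWXB}, and in full
detail by Zhou and Wang \cite{ZW}. The main result of \cite{ZW} has two parts. On
any region graph, the partition function has a loop series around each solution of
the region graph belief-propagation (rgBP) equation. On a non-redundant region
graph, moreover, the rgBP equation and the leading term of the series are
equivalent to the parent-to-child equation and the free energy of \cite{YFW}.

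The second part is the laborious one. Its derivation fills Appendices A and B of
\cite{ZW}, where the exponent of each Boltzmann factor is followed as a sum of
counting numbers over branches of a tree, and the normalization constants are then
shown to cancel. We know of no shorter derivation in the literature. The later
paper \cite{WZ} obtains the parent-to-child equation very quickly from the
partition function, but states its equivalence with rgBP without a new proof. One
could also try to pass through the variational descriptions of the fixed points
\cite{YFW,AM}, which requires a Lagrange multiplier analysis for each scheme.

In the present paper the equivalence is proved by writing the rgBP messages
explicitly in terms of the parent-to-child messages, see (\ref{eq:sub}). After
this substitution the unnormalized region weights of the two schemes are
identical. Half of the rgBP equations become identities, the other half become the
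parent-to-child equation, and the free energies agree by counting edges. No branch
sums, normalization constants or multipliers appear, and no earlier result is
invoked.

Several ingredients are borrowed. The uniqueness of directed paths in a
non-redundant region graph is noted in Sec.~3.6 of \cite{ZW}, and Sec.~3.5 there
rescales the messages as we do, in the special case of a plain factor graph.
Counting numbers of the form ``one minus the number of parents'' are familiar from
junction graphs and loop-free region graphs \cite{AM,PA}. They are also the case in
which the two-way algorithm of \cite{YFW} takes the form of ordinary belief
propagation. Our contribution is to apply this formula to all non-redundant region
graphs and so to replace the two appendices by a direct substitution. For the loop
series itself we use the standard argument \cite{CC,SWW,XZ,ZW}, which takes only a
few lines and for which we claim no novelty.

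Section~\ref{sec:model} defines the model and the two message-passing schemes.
Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:grand}
treats the companion expansion of the grand partition function, and
Sec.~\ref{sec:end} concludes. An appendix shows that nothing is lost by taking the
rgBP messages to be strictly positive.

\section{The Model and the Message-Passing Equations}
\label{sec:model}

Consider a finite factor graph. Each variable node $i$ has a state $x_i$ in a
finite set and a Boltzmann factor $\psi_i(x_i)>0$. Each function node $a$ has a
factor $\psi_a(\ux_{\partial a})>0$, which depends on the states of a set
$\partial a$ of variable nodes. With $u$ running over the nodes of both kinds, the
partition function and the free energy are
\[
Z=\sum_{\ux}\prod_u\psi_u ,\qquad F=-\frac1\beta\ln Z .
\]

\subsection{Region graphs}

A region is a set of nodes which contains at least one variable node, and which
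contains $\partial a$ whenever it contains $a$. We write $\ux_\gamma$ for a
configuration of the variables of a region $\gamma$, and put
\[
\phi_\gamma(\ux_\gamma)=\prod_{u\in\gamma}\psi_u .
\]
A region graph $R$ is a finite directed acyclic graph of regions in which an edge
$\mu\to\nu$, from a parent to a child, requires $\nu\subseteq\mu$. We write
$\gamma\le\alpha$ if a directed path, possibly of length zero, leads from $\alpha$
to $\gamma$. The counting numbers are defined by
\begin{equation}\label{eq:count}
\sum_{\alpha\ge\gamma}c_\alpha=1\qquad(\gamma\in R).
\end{equation}
For each node $u$, the subgraph $R_u$ induced by the regions containing $u$ is
required to be connected and to satisfy $\sum_{\gamma\in R_u}c_\gamma=1$. Hence
\begin{equation}\label{eq:factor}
\prod_u\psi_u=\prod_{\gamma\in R}\phi_\gamma^{c_\gamma}.
\end{equation}
The region graph is \emph{non-redundant} if $R_i$ is a tree for every variable
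node $i$.

In general, choose a spanning tree $T_i$ of each $R_i$. For an edge $e=(\mu,\nu)$,
let $\ux_e$ be the configuration of those variables $i$ for which $e$ belongs to
$T_i$. The graph $R^\#$ consists of all the regions and of the edges that carry at
least one variable. The neighbors of $\gamma$ in $R^\#$ form the set
$\partial\gamma$. If $R$ is non-redundant, then $R^\#=R$, and $\ux_e=\ux_\nu$ on
each edge $e$ with child $\nu$.

\subsection{Region graph belief propagation}

Each edge $e=(\mu,\nu)$ of $R^\#$ carries two positive messages
$p_{\mu\to\nu}(\ux_e)$ and $p_{\nu\to\mu}(\ux_e)$, one in each direction. They
define the region and edge weights
\begin{equation}\label{eq:W}
W_\gamma=\phi_\gamma^{c_\gamma}\prod_{\alpha\in\partial\gamma}p_{\alpha\to\gamma},
\qquad W_e=p_{\mu\to\nu}\,p_{\nu\to\mu}.
\end{equation}
Let $Z_\gamma$ and $Z_e$ be the sums of these weights over their arguments, and
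let $w_\gamma=W_\gamma/Z_\gamma$ and $w_e=W_e/Z_e$. The region graph Bethe-Peierls
free energy is
\begin{equation}\label{eq:F0}
F_0=-\frac1\beta\ln Z_0,\qquad Z_0=\frac{\prod_\gamma Z_\gamma}{\prod_e Z_e},
\end{equation}
and the rgBP equation, imposed in both directions of every edge, is
\begin{equation}\label{eq:rgbp}
p_{\mu\to\nu}\ \propto\ \sum_{\ux_\mu\setminus\ux_e}\phi_\mu^{c_\mu}
\prod_{\gamma\in\partial\mu\setminus\nu}p_{\gamma\to\mu}.
\end{equation}
On multiplying by $p_{\nu\to\mu}$, we see that (\ref{eq:rgbp}) is the same as
\begin{equation}\label{eq:cons}
\sum_{\ux_\mu\setminus\ux_e}w_\mu=w_e .
\end{equation}
Rescaling a message by a positive constant changes neither $Z_0$ nor the
distributions $w$. We therefore leave the messages unnormalized, and identify
solutions that differ by such rescalings.

To define the corrections to $F_0$, give each region $\gamma$ a private copy
$\ux^\gamma$ of its variables. Let $\langle\cdot\rangle$ be the average in which
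these copies are independent, with distributions $w_\gamma$. For a set $r$ of
edges of $R^\#$ put
\begin{equation}\label{eq:L}
L_r=\Bigl\langle\prod_{e\in r}\Delta_e\Bigr\rangle,\qquad
\Delta_e=\frac{\delta(\ux_e^\mu,\ux_e^\nu)}{w_e(\ux_e^\nu)}-1
\quad\text{for } e=(\mu,\nu),
\end{equation}
where $\delta$ is the Kronecker symbol. Note that $\Delta_e$ is symmetric in $\mu$
and $\nu$. These are the correction terms of \cite{ZW}. An edge of $r$ is
\emph{dangling} if one of its ends meets no other edge of $r$. A \emph{loop} is a
non-empty edge set without dangling edges.

\subsection{Parent-to-child messages}

In the scheme of \cite{YFW}, a directed edge $\mu\to\nu$ carries a single positive
message $m_{\mu\to\nu}(\ux_\nu)$. Let
\[
D_\gamma=\{\alpha\to\eta\ :\ \eta\le\gamma,\ \alpha\not\le\gamma\}
\]
be the set of edges that enter $\gamma$ or its descendants from outside. The
weight of $\gamma$ is
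\begin{equation}\label{eq:V}
V_\gamma=\phi_\gamma\prod_{(\alpha\to\eta)\in D_\gamma}m_{\alpha\to\eta}.
\end{equation}
On a non-redundant region graph the parent-to-child equation reads
\begin{equation}\label{eq:gbp}
m_{\mu\to\nu}\ \propto\ \sum_{\ux_\mu\setminus\ux_\nu}\frac{\phi_\mu}{\phi_\nu}
\prod_{(\alpha\to\eta)\in D_\mu,\ \eta\not\le\nu}m_{\alpha\to\eta}.
\end{equation}

\section{The Region Graph Expansion and Its Parent-to-Child Form}
\label{sec:main}

\begin{theorem}
Consider a finite model with finitely many states and positive Boltzmann factors.

\smallskip\noindent
{\rm (a)} For any region graph and any choice of the trees $T_i$, a family of
positive messages is a stationary point of $F_0$ if and only if it solves the rgBP
equation {\rm(\ref{eq:rgbp})}. At a solution, $L_r=0$ whenever $r$ has a dangling
edge, and
\begin{equation}\label{eq:series}
F=F_0-\frac1\beta\ln\Bigl[1+\sum_{r\ \mathrm{loop}}L_r\Bigr].
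\end{equation}

\noindent
{\rm (b)} Let $R$ be non-redundant. Given any positive messages $m$, define for
each parent $\mu$ and child $\nu$
\begin{equation}\label{eq:sub}
p_{\mu\to\nu}=\phi_\nu\,m_{\mu\to\nu},\qquad
p_{\nu\to\mu}=\frac{V_\nu}{\phi_\nu\,m_{\mu\to\nu}} .
\end{equation}
Then $W_\gamma=V_\gamma$ for every region, and
\begin{equation}\label{eq:free}
F_0=\sum_\gamma c_\gamma\tilde F_\gamma,\qquad
\tilde F_\gamma=-\frac1\beta\ln\sum_{\ux_\gamma}V_\gamma .
\end{equation}
Up to rescaling of the messages, {\rm(\ref{eq:sub})} is a bijection from the
positive solutions of {\rm(\ref{eq:gbp})} onto those of {\rm(\ref{eq:rgbp})}. At a
solution, $w_\nu$ is the marginal of $w_\mu$ for each edge $\mu\to\nu$, and $F_0$
is the value of the variational free energy of {\rm\cite{YFW}}:
\begin{equation}\label{eq:kikuchi}
\beta F_0=\sum_\gamma c_\gamma\sum_{\ux_\gamma}w_\gamma\ln\frac{w_\gamma}{\phi_\gamma}.
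\end{equation}
\end{theorem}

Part (a) is proved in Sec.~\ref{sec:loop}, and part (b) in Secs.~\ref{sec:paths}
and \ref{sec:sub}.

\subsection{The loop series}
\label{sec:loop}

The derivative of $\ln Z_0$ with respect to $\ln p_{\nu\to\mu}(\ux_e)$ is the
difference of the two sides of (\ref{eq:cons}). This proves the assertion on
stationary points.

Since each $T_i$ spans $R_i$, the product $\prod_e(1+\Delta_e)$ vanishes unless
all the copies of each variable agree. Each message occurs in one region weight
and one edge weight, so by (\ref{eq:factor})
\[
\sum_r L_r=\Bigl\langle\prod_e(1+\Delta_e)\Bigr\rangle
=\sum_{\ux}\frac{\prod_\gamma w_\gamma}{\prod_e w_e}
=\frac1{Z_0}\sum_{\ux}\prod_\gamma\phi_\gamma^{c_\gamma}=\frac Z{Z_0}.
\]
Suppose that $e=(\mu,\nu)$ is the only edge of $r$ at $\mu$. The copy $\ux^\mu$
then enters the product in (\ref{eq:L}) only through $\Delta_e$. By
(\ref{eq:cons}), the average of $\Delta_e$ over this copy is
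$w_e(\ux_e^\nu)/w_e(\ux_e^\nu)-1=0$. Thus $L_r=0$. As $L_\emptyset=1$, we obtain
(\ref{eq:series}). \qed

\subsection{Directed paths in a non-redundant region graph}
\label{sec:paths}

Let $R$ be non-redundant. Every directed path that ends at a region $\gamma$ lies
in the tree $R_i$, for any variable node $i\in\gamma$. Hence \emph{there is at most
one directed path from one region to another}. We need two consequences.

First, sort the ancestors of $\gamma$ by the last edge of their path to $\gamma$.
They split into the disjoint sets $\{\alpha:\alpha\ge\mu\}$, one for each parent
$\mu$. Each of these sets has total counting number $1$ by (\ref{eq:count}).
Therefore, if $\gamma$ has $d_\gamma$ parents,
\begin{equation}\label{eq:c}
c_\gamma=1-d_\gamma .
\end{equation}

Second, for each edge $\gamma\to\nu$,
\begin{equation}\label{eq:D}
\{(\alpha\to\eta)\in D_\gamma:\ \eta\le\nu\}=D_\nu\setminus\{\gamma\to\nu\}.
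\end{equation}
The left side is contained in the right side by definition. Conversely, suppose
that an edge $\alpha\to\eta$ of $D_\nu$ is not in $D_\gamma$. Then
$\alpha\le\gamma$, so this edge lies on the unique path from $\gamma$ to $\eta$.
That path begins with $\gamma\to\nu$, and each of its later edges starts at a
region $\le\nu$. Since $\alpha\not\le\nu$, our edge is $\gamma\to\nu$.

\subsection{The substitution}
\label{sec:sub}

\paragraph{Weights.}
Define $p$ by (\ref{eq:sub}). By (\ref{eq:D}), the message from a child $\nu$ up to
its parent $\gamma$ is the part of $V_\gamma$ that enters at or below $\nu$:
\begin{equation}\label{eq:up}
p_{\nu\to\gamma}=\prod_{(\alpha\to\eta)\in D_\gamma,\ \eta\le\nu}m_{\alpha\to\eta}.
\end{equation}
By uniqueness of paths, an edge of $D_\gamma$ ends either at $\gamma$, or at or
below exactly one child of $\gamma$. Using (\ref{eq:c}), we get
\begin{equation}\label{eq:WV}
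W_\gamma=\phi_\gamma^{1-d_\gamma}
\prod_{\mu\text{ parent of }\gamma}\bigl(\phi_\gamma\,m_{\mu\to\gamma}\bigr)
\prod_{\nu\text{ child of }\gamma}p_{\nu\to\gamma}=V_\gamma .
\end{equation}
The product of the two messages in (\ref{eq:sub}) is $V_\nu$. Thus
\begin{equation}\label{eq:We}
W_e=W_\nu\qquad\text{for every edge $e$ with child $\nu$.}
\end{equation}

\paragraph{Fixed points.}
In the form (\ref{eq:cons}), the rgBP equation for an upward message
$p_{\nu\to\mu}$ is $w_\nu=w_e$. It holds identically by (\ref{eq:We}). The equation
for the downward message $p_{\mu\to\nu}$ says that $w_\nu$ is the marginal of
$w_\mu$, that is,
\[
\sum_{\ux_\mu\setminus\ux_\nu}V_\mu\ \propto\ V_\nu
=\phi_\nu\,p_{\nu\to\mu}\,m_{\mu\to\nu}.
\]
Divide by $\phi_\nu\,p_{\nu\to\mu}$, which depends only on $\ux_\nu$. By
(\ref{eq:up}) the result is (\ref{eq:gbp}). So $p$ solves (\ref{eq:rgbp}) if and
only if $m$ solves (\ref{eq:gbp}).

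The map is injective, because $m_{\mu\to\nu}=p_{\mu\to\nu}/\phi_\nu$. Given any
positive rgBP solution $q$, put $m_{\mu\to\nu}=q_{\mu\to\nu}/\phi_\nu$ and form
$p$. Then $p$ and $q$ have the same downward messages, and both satisfy the upward
equations. These equations determine an upward message out of $\nu$, up to a
constant, from the downward messages and the upward messages out of the children
of $\nu$. By induction from the childless regions, $p$ and $q$ agree up to
rescaling. Hence the map is onto.

\paragraph{Free energy.}
A region $\gamma$ is the child of $d_\gamma$ edges, and $Z_e=Z_\gamma$ on each of
them by (\ref{eq:We}). Consequently
\[
Z_0=\prod_\gamma Z_\gamma^{1-d_\gamma}
=\prod_\gamma\Bigl(\sum_{\ux_\gamma}V_\gamma\Bigr)^{c_\gamma},
\]
which is (\ref{eq:free}). By the same count, the right side of (\ref{eq:kikuchi})
equals
\[
\sum_\gamma\sum_{\ux_\gamma}w_\gamma\ln\frac{w_\gamma}{\phi_\gamma^{c_\gamma}}
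-\sum_e\sum_{\ux_e}w_e\ln w_e .
\]
Insert (\ref{eq:W}) in the logarithms. Each $\ln p_{\alpha\to\gamma}$ is averaged
once with $w_\gamma$ and once, with the opposite sign, with $w_e$ for
$e=(\alpha,\gamma)$. At a solution these two terms cancel by (\ref{eq:cons}), and
what remains is $-\ln Z_0=\beta F_0$. This completes the proof of the theorem. \qed

\subsection{Comparison with the original derivation}

The following remarks are not needed for the proof. In Appendix A of \cite{ZW}, the
message $m_{\mu\to\nu}$ is obtained by dividing $p_{\mu\to\nu}$ by a power of each
$\psi_u$ with $u\in\nu$. The power is the sum of the counting numbers over the
branch of $R_u$ that contains $\mu$ once the edge $\mu\to\nu$ is cut. This branch
is a tree and contains every edge that points into it. By (\ref{eq:c}), the sum is
its number of regions minus its number of edges, namely $1$. Our messages are
therefore those of \cite{ZW}, and all the branch exponents carried through that
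calculation are equal to one.

In \cite{ZW}, $\tilde F_\gamma$ is first introduced as the expression
(\ref{eq:F0}) restricted to the regions $\eta\le\gamma$ and the edges among them.
With the scaling (\ref{eq:sub}), this agrees with (\ref{eq:free}) region by region.
Indeed, each $\eta<\gamma$ is the child of exactly one such edge $e$, and $Z_\eta$
cancels $Z_e$. The leftover constants treated in Appendix B of \cite{ZW} do not
arise.

\section{Expansion of the Grand Partition Function}
\label{sec:grand}

Following \cite{XZ}, Zhou and Wang also expand the grand partition function
$\Xi=\sum e^{-yF_0}$, where the sum runs over the rgBP solutions. Their derivation
is formal, as it divides Dirac functionals by probability densities. We give a
version that avoids this step. It uses M\"obius inversion of partial partition
functions, in the spirit of the cluster-cumulant expansion of Welling, Gelfand and
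Ihler \cite{WGI}.

In this section $R$ is arbitrary and all messages are positive and normalized. Put
$f_\gamma=-\beta^{-1}\ln Z_\gamma$ and $f_e=-\beta^{-1}\ln Z_e$. Write the right
side of (\ref{eq:rgbp}) as $e^{-\beta f_{\mu\to\nu}}B_{\mu\to\nu}$, with
$B_{\mu\to\nu}$ normalized. Multiplying it by $p_{\nu\to\mu}$ and summing over
$\ux_e$ gives
\begin{equation}\label{eq:split}
f_\mu=f_{\mu\to\nu}+f_e\qquad\text{if } p_{\mu\to\nu}=B_{\mu\to\nu}.
\end{equation}
Let $\E$ denote the average over independent messages with distributions
$P_{\mu\to\nu}$. The region graph survey-propagation equation states that, for all
measurable $h\ge0$,
\begin{equation}\label{eq:sp}
\E\bigl[e^{-yf_{\mu\to\nu}}h(B_{\mu\to\nu})\bigr]
=K_{\mu\to\nu}\,\E\,h(p_{\mu\to\nu}),\qquad K_{\mu\to\nu}=\E\,e^{-yf_{\mu\to\nu}}.
\end{equation}
Put $\Xi_\gamma=\E\,e^{-yf_\gamma}$, $\Xi_e=\E\,e^{-yf_e}$ and
$\Xi_0=\prod_\gamma\Xi_\gamma/\prod_e\Xi_e$. For an edge set $r$ define
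\[
\Xi(r)=\E\sum\exp\Bigl[-y\Bigl(\sum_{\gamma\in R}f_\gamma-\sum_{e\in r}f_e\Bigr)\Bigr],
\qquad
Y(r)=\Xi(r)\,\frac{\prod_{e\in r}\Xi_e}{\prod_{\gamma\in R}\Xi_\gamma}.
\]
Here the messages on the edges outside $r$ are random, and the inner sum is over
the messages on $r$ that satisfy (\ref{eq:rgbp}) in both directions of every edge
of $r$. Thus $Y(\emptyset)=1$, and $Y=\Xi/\Xi_0$ for the full edge set. The
quantity $Y(r)$ plays the role of $\langle\prod_{e\in r}(1+\Delta_e)\rangle$, and
the counterpart of (\ref{eq:L}) is
\begin{equation}\label{eq:L1}
L^{(1)}_r=\sum_{s\subseteq r}(-1)^{|r\setminus s|}\,Y(s).
\end{equation}

\begin{proposition}
Suppose that {\rm(\ref{eq:sp})} holds in both directions of every edge, and that
the averages $K_{\mu\to\nu}$, $\Xi_\gamma$, $\Xi_e$ and $\Xi(r)$ all exist and are
finite. Then $L^{(1)}_r=0$ whenever $r$ has a dangling edge, and
\[
\Xi=\Xi_0\Bigl[1+\sum_{r\ \mathrm{loop}}L^{(1)}_r\Bigr].
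\]
\end{proposition}

\begin{proof}
Equations (\ref{eq:split}) and (\ref{eq:sp}), applied at fixed $p_{\nu\to\mu}$ and
then averaged, give $\Xi_\mu=K_{\mu\to\nu}\Xi_e$ for $e=(\mu,\nu)$.

Let $e$ be the only edge of a set $s$ at $\mu$. Let $h(p)$ be the average defining
$\Xi(s\setminus e)$, with the factor $e^{-yf_\mu}$ omitted and with $p_{\mu\to\nu}$
fixed at $p$. In $\Xi(s\setminus e)$ the messages into $\mu$ occur only in $f_\mu$,
so
\[
\Xi(s\setminus e)=\Xi_\mu\,\E\,h(p_{\mu\to\nu}).
\]
In $\Xi(s)$ we have $p_{\mu\to\nu}=B_{\mu\to\nu}$. The opposite message
$p_{\nu\to\mu}$ is fixed by its own equation and enters no other equation on $s$.
It also drops out of the weight, by (\ref{eq:split}). Hence
\[
\Xi(s)=\E\bigl[e^{-yf_{\mu\to\nu}}h(B_{\mu\to\nu})\bigr]
=K_{\mu\to\nu}\,\E\,h(p_{\mu\to\nu}).
\]
It follows that $Y(s)=Y(s\setminus e)$.

An edge that is dangling in $r$ is dangling in every subset of $r$ that contains
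it, so the terms of (\ref{eq:L1}) cancel in pairs. Finally,
$\sum_rL^{(1)}_r=\Xi/\Xi_0$ by inclusion-exclusion.
\end{proof}

\section{Conclusion and Outlook}
\label{sec:end}

On a non-redundant region graph, the parent-to-child equation is what remains of
the rgBP equation when its upward half has been solved. The solution is the
substitution (\ref{eq:sub}), and verifying it requires only the uniqueness of
directed paths.

The key formula (\ref{eq:c}) holds for no wider class of region graphs. The
connected graph $R_i$ contains all the parents of its regions, so
$\sum_{\gamma\in R_i}(1-d_\gamma)$ is its number of regions minus its number of
edges. If (\ref{eq:c}) holds everywhere, this difference is $1$ and $R_i$ is a
tree. For redundant region graphs part (a) remains valid, but the present argument
does not connect it with the parent-to-child scheme. A different expansion around
the fixed points of that scheme is given in \cite{WGI}.

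\appendix
\section{Positivity of the rgBP solutions}

In \cite{ZW} the messages are introduced as non-negative probability
distributions. We check that every solution of (\ref{eq:rgbp}) of this kind, with
non-zero right sides, is strictly positive. It is then covered by the theorem.

Fix a variable node $i$. We claim that the support of each message is invariant
under changes of $x_i$. This is trivial on the edges outside $T_i$. For a message
$p_{\mu\to\nu}$ on an edge of $T_i$, use induction on the number of regions of
$T_i$ on the side of $\mu$. Each message on the right of (\ref{eq:rgbp}) either
lies outside $T_i$ or comes from a smaller branch, so its support is invariant.
Since $\phi_\mu>0$, a positive term of the sum stays positive when $x_i$ is
changed, and the claim follows. A non-empty set of configurations that is
invariant under changes of every single variable contains all configurations.
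\qed

\end{document}
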